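# Robustness to Adversarial and Random Perturbations Together Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakkiran (2019) proposed that robust classification may need far more complex classifiers than standard classification. His exponential example uses data that cannot be sampled efficiently, and later samplable examples rest on cryptography. We determine exactly when the hypothesis holds for efficiently samplable binary tasks, for classifiers that must withstand an $\ell_\infty$ adversary *followed by random noise*. We construct samplable tasks in which:

1. A linear classifier is perfectly accurate, and it tolerates the noise.
2. Every classifier that does noticeably better than guessing against the adversary and the noise together is PSPACE-hard.
3. Some classifier has exponentially small loss against the two together.

Conversely, every samplable binary task has a nearly optimal classifier computable in polynomial space. So *the hypothesis holds for some samplable task if and only if* $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$.

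The noise may be uniform and arbitrarily small. It may also be Gaussian, as in randomized smoothing, with standard deviation $d^c$ times the attack radius for any $0<c<1/2$. The exponent $1/2$ is sharp unless the polynomial hierarchy collapses.

## 1 Introduction

Classifiers that cope well with random noise are often defeated by small adversarial perturbations. One proposed explanation, Hypothesis (C) of [Nak19], is that robust classifiers exist but are much more complex than accurate ones.

In the exponential example of [Nak19], the label is an arbitrary hard function of the input. The process generating the data is therefore exponentially complex too, and that paper remarks that Nature is unlikely to produce such a distribution. Restricting to cheap generating processes leads to two questions.

> *Q1. If the data can be sampled efficiently and a robust classifier exists, how complex can the simplest robust classifier be?*
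>
> *Q2. Given the sampler, how hard is it to tell whether any robust classifier exists?*

The losses in [Nak19] treat random and adversarial perturbations separately. We apply one after the other. For a distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$, a radius $\varepsilon$ and a noise law $\nu$, consider

$$\text{(combined loss):}\qquad \mathop{\mathbb E}_{(x,y)\sim\mathcal D}\Big[\sup_{\|\Delta\|_\infty\le\varepsilon}\ \Pr_{\eta\sim\nu}[f(x+\Delta+\eta)\ne y]\Big].$$

This is the adversarial loss of a classifier behind a noisy sensor [AEIK18]. It is also the loss of the base classifier in randomized smoothing [CRK19, SYL+19].

Either perturbation alone suggests that the answer to Q1 is about NP. With noise alone, a nearly optimal classifier compares two likelihoods, which a SAT oracle can estimate [Sto83]. With the adversary alone, if zero loss is attainable, one SAT query suffices: is some positive example within distance $\varepsilon$ of the input?

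**Contributions.** For the combined loss, the answer to both questions is PSPACE. We give samplable tasks with the three properties in the abstract (Theorems 1 and 2), and a matching upper bound for all samplable binary tasks (Theorem 3). Together these give:

> *Some samplable task has a robust classifier but none of polynomial size if and only if* $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$.

If PSPACE requires circuits of size $2^{n^{\Omega(1)}}$, our tasks require robust classifiers of size $2^{d^{\Omega(1)}}$. Unless the polynomial hierarchy collapses, they remain hard for classifiers with SAT gates, which can invert every one-way function.

For Q2, distinguishing tasks with a nearly perfect robust classifier from tasks where every classifier is close to guessing is PSPACE-complete (Corollary 5).

**Remark (smoothing).** If $f$ has combined loss $\beta$, its majority vote over the noise has ordinary adversarial loss at most $2\beta$. So our tasks have robust classifiers in the usual sense as well. Conversely, suppose that on 90% of the data, a base classifier gives the correct label a vote of at least $2/3$ throughout the ball. Its combined loss is at most $0.4$, so on our tasks it is PSPACE-hard.

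**Remark (scope).** The noise can be arbitrarily small, but our proof needs it to be present. We do not settle Q1 for the noiseless adversarial loss. Our attacks are not efficient, and the loss does not require them to be. The size lower bound is conditional, which Theorem 3 shows is unavoidable until $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$ is proved.

### 1.1 Related Work

The closest work is by Degwekar, Nakkiran and Vaikuntanathan [DNV19]. They obtain tasks with no efficient robust classifier from average-case hard functions, and samplable such tasks from cryptographic assumptions. They also show that hardness of robust *learning*, against an efficient universal attack, implies one-way functions. The robust classifiers in their samplable examples can be computed with a SAT oracle. Our assumption is a worst-case one, follows from theirs, and is necessary for our loss.

Bubeck et al. [BLPR19] study tasks where small robust classifiers exist but are hard to learn. The size lower bounds of [BS21, LJZ+22] concern interpolation of noisy labels and worst-case point sets. In the positive direction, Lange, Marcussen and Vasilyan [LMV26] learn $\ell_2$-robust classifiers when the input is a standard Gaussian. We know of no published PSPACE-hardness result for the robust classifiers of a samplable task.

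Several of our tools are borrowed.

- We start from the proof of $\mathsf{IP}=\mathsf{PSPACE}$ [LFKN92, Sha92, She92]. Replacing interaction by constraints on marginals is in the spirit of no-signaling proofs [IKM09]. Our device for doing so is a rotor, analyzed by a potential function as in [HP10].
- Ben Daniel [BD26] encodes an interactive proof in a coupling of two random tapes. His couplings must respect the order of moves, whereas our adversary sees the whole sample at once.
- Our clause tables adapt a standard encoding from monotone complexity [GP14].
- Our use of noise follows privacy amplification [BBCM95] and zero-knowledge proofs over noisy channels [GIK+15].
- The upper bound combines regret minimization for robust prediction [FMS15] with its evaluation in small space, as in [Ito10].

### 1.2 Overview of Our Constructions

**The common template.** The sampler cannot perform a hard computation, so the adversary performs it. The adversary writes an instance $\varphi$ of a PSPACE language into the input. An adversary attacking a positive example must also write masked proofs that $\varphi$ is true. One attacking a negative example must write masked proofs that $\varphi$ is false.

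A proof is a transcript of the sumcheck protocol. Since the adversary also chooses the challenges, false statements have accepting transcripts. We therefore extend a transcript to a list of *blocks*. For a true statement, each block can be made uniformly random on its own. For a false statement, some block must be biased.

The masks come from the sample and are stored in weak signals. After the adversary has acted, the noise occasionally lets the mask of one block through. An unbounded classifier decides $\varphi$, examines the proofs of the false statement, and looks for the bias. This tells it the label.

The noise rarely reveals two blocks of the same proof. Hence an adversary proving the true statement can imitate a fixed distribution $Z(\varphi)$, which is easy to sample. The correct label of $Z(\varphi)$ is the truth value of $\varphi$, so every robust classifier decides the language.

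**Construction 1** uses Gaussian noise. The weak signals are too large for the adversary to affect much. Hardness holds at every radius in $[1,1.9]$, and a robust classifier exists throughout that interval.

**Construction 2** uses arbitrarily small uniform noise. The weak signals lie where the two classes' perturbation balls touch, so tampering with them reveals the label. Here the construction is tuned to one radius.

## 2 Formal Constructions

This section gives the definitions and results. All proofs are in Appendix A.

**Definition 1 (Loss and Size).** Write $\mathrm{Loss}_{\varepsilon,\nu}(f)$ for the combined loss, and $\mathrm{OPT}_{\varepsilon,\nu}$ for its infimum over measurable $f:\mathbb R^d\to\{\pm1\}$. *Gaussian noise* is $N(0,\sigma^2I)$ and *uniform noise* is $\mathrm{Unif}([-\sigma,\sigma]^d)$, with $\sigma>0$.

A *sampler* is a Boolean circuit mapping uniform bits to $(x,y)$. The coordinates of $x$, like $\varepsilon$ and $\sigma$, are dyadic rationals written in binary. A classifier has *size* $s$ if a Boolean circuit of size $s$ computes it from binary digits of the input coordinates.

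Fix $L\in\mathsf{PSPACE}$. Put $L_+=L$, and let $L_-$ be its complement. Throughout, $n$ is sufficiently large.

**Lemma 1 (Proofs with Uniform Blocks).** For each side $o\in\{\pm\}$, one can construct in time $\mathrm{poly}(n)$ a 3-CNF $\Psi_o(\varphi,W)$, where $\varphi\in\{0,1\}^n$ and $W\in\{0,1\}^N$. There are disjoint blocks $B_1,\dots,B_K\subseteq[N]$ of size $\ell$, and a number $\gamma=1/\mathrm{poly}(n)\le1$, such that:

1. If $\varphi\in L_o$, there is a distribution on satisfying assignments $W$ of $\Psi_o(\varphi,\cdot)$ under which each $W_{B_j}$ is uniform.
2. If $\varphi\notin L_o$, there are functions $T_j^\varphi:\{0,1\}^\ell\to[-1,1]$, each of mean zero, such that every satisfying $W$ has $\sum_jT_j^\varphi(W_{B_j})\ge\gamma$.

For $u\in\{0,1\}^{n+N}$, define a table $\mathrm{Tab}_o(u)$. It has one bit for each clause $C$ of $\Psi_o$ and each assignment $\xi$ to the variables of $C$. That bit is $1$ exactly when $\xi\oplus u|_C$ satisfies $C$.

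**Definition 2 (Template).** The parameters are integers $M,m,k$.

A *capsule* for a secret $s\in\{0,1\}^\ell$ is made from independent uniform $r\in\{0,1\}^m$, $H\in\mathbb F_2^{k\times m}$ and $H'\in\mathbb F_2^{\ell\times m}$. Its *public part* is $(H,H',Hr,H'r\oplus s)$, and its *weak bits* are $r$.

A sample consists of a uniform label $y$, a *message* whose positions are fixed bits or blanks, and the weak bits of its capsules. The message begins with two $n$-bit fields $\alpha^+,\alpha^-$. The field $\alpha^y$ is fixed to a uniform string, and $\alpha^{-y}$ is blank.

For each side $o$ there are then $M$ *panels*, generated with independent randomness. For each panel, draw a uniform mask $a\in\{0,1\}^N$ and make capsules for $a_{B_1},\dots,a_{B_K}$. Their public parts are fixed bits of the message. The panel also has an $N$-bit field $b$ and a table $e$:

- If $o=-y$, then $b$ is fixed to a fresh uniform string and $e$ is fixed to $\mathrm{Tab}_o(\alpha^y,b)$.
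- If $o=y$, then for each clause $C$ the entry $(C,(\alpha^y,a)|_C)$ of $e$ is fixed to $1$. The rest of $e$, and all of $b$, are blank.

### 2.1 Construction 1

**Definition 3 (Construction 1).** For an integer $\sigma$, put $\rho=400\sigma^2n$. Encode each message position by $\rho$ coordinates, equal to $2$, $-2$ or $0$ according as the position is $1$, $0$ or blank. Encode each weak bit $r_i$ by one coordinate $\sigma r_i$. Append $\rho$ *label coordinates* equal to $y$, and pad with zeros.

**Theorem 1.** For every $c\in(0,1/2)$, the parameters can be chosen so that the dimension $d$ and the sampler size are $\mathrm{poly}(n)$, $\sigma=\Theta(d^c)$, and the following hold for Gaussian noise $\nu$.

1. A linear classifier has standard loss $0$ and $\mathrm{Loss}_{0,\nu}\le2^{-n}$.
2. If $\mathrm{Loss}_{1,\nu}(f)\le\frac12-\frac1n$, then membership of $\varphi\in\{0,1\}^n$ in $L$ is a threshold function of $O(n^3)$ values of $f$. Each coordinate of each query point depends on at most three bits of $\varphi$. In particular, if $f$ has size $s$, then $L\cap\{0,1\}^n$ has a circuit of size $s\cdot\mathrm{poly}(n)$.
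3. Some classifier $f^*$ has $\mathrm{Loss}_{1.9,\nu}(f^*)\le2^{-n}$.

**Remark (the exponent).** With Gaussian noise, a perturbation changes the law of the input by at most $\varepsilon\sqrt d/(2\sigma)$ in total variation. For $c>1/2$ the adversary therefore changes the loss by $o(1)$. Approximate counting [Sto83] then gives nearly optimal polynomial-size classifiers with SAT gates. So Theorem 1 cannot extend to $c>1/2$ unless $\mathsf{PSPACE}\subseteq\mathsf{P^{NP}/poly}$, which would collapse the polynomial hierarchy.

### 2.2 Construction 2

**Definition 4 (Construction 2).** Let $\sigma\in(0,1]$. Encode each message position by one coordinate, again equal to $2$, $-2$ or $0$. Encode each weak bit $r_i$ by one coordinate $y+\sigma r_i$. Append one label coordinate equal to $y$.

**Theorem 2.** For every dyadic $\sigma\in(0,1]$, the parameters can be chosen so that $d=\mathrm{poly}(n)$ and the sampler is constructible in time polynomial in $n$ and the bit length of $\sigma$. For uniform noise $\nu$, properties (1) and (2) of Theorem 1 hold, and some $f^*$ has $\mathrm{Loss}_{1,\nu}(f^*)\le2^{-n}$.

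### 2.3 The Converse

**Theorem 3.** Suppose a sampler, $\varepsilon$ and $\sigma$ have total description length $s$, and the noise is uniform or Gaussian. For every $\delta\in(0,1)$, some classifier with loss at most $\mathrm{OPT}_{\varepsilon,\nu}+\delta$ reads $\mathrm{poly}(s/\delta)$ digits of its input and is computable from this description in space $\mathrm{poly}(s/\delta)$.

Call a sequence of tasks *samplable* if its samplers, radii and noise levels have descriptions of length $\mathrm{poly}(n)$.

**Corollary 4.** For either type of noise, the following are equivalent.

1. $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.
2. For every constant $C$, every samplable sequence has polynomial-size classifiers with loss at most $\mathrm{OPT}+n^{-C}$.
3. Every samplable sequence with a perfectly accurate linear classifier and $\mathrm{OPT}\le2^{-n}$ has polynomial-size classifiers with loss at most $\frac12-\frac1n$ for large $n$.

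**Corollary 5.** Given a sampler, a radius and a level of uniform noise, it is PSPACE-complete to distinguish $\mathrm{OPT}\le0.01$ from $\mathrm{OPT}\ge0.49$.

## References

- [AEIK18] A. Athalye, L. Engstrom, A. Ilyas, K. Kwok. Synthesizing robust adversarial examples. ICML 2018.
- [AHK12] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method. Theory of Computing, 2012.
- [BBCM95] C. Bennett, G. Brassard, C. Crépeau, U. Maurer. Generalized privacy amplification. IEEE Trans. Inf. Theory, 1995.
- [BD26] S. Ben Daniel. The complexity of causal distance between randomized computations. arXiv:2612.12708.
- [BLPR19] S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. ICML 2019.
- [BS21] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS 2021.
- [CRK19] J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML 2019.
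- [DNV19] A. Degwekar, P. Nakkiran, V. Vaikuntanathan. Computational limitations in robust classification and win-win results. COLT 2019.
- [FMS15] U. Feige, Y. Mansour, R. Schapire. Learning and inference in the presence of corrupted inputs. COLT 2015.
- [GIK+15] S. Garg, Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography with one-way communication. CRYPTO 2015.
- [GP14] M. Göös, T. Pitassi. Communication lower bounds via critical block sensitivity. STOC 2014.
- [HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.
- [HP10] A. Holroyd, J. Propp. Rotor walks and Markov chains. Contemp. Math. 520, 2010.
- [IKM09] T. Ito, H. Kobayashi, K. Matsumoto. Oracularization and two-prover one-round interactive proofs against nonlocal strategies. CCC 2009.
- [Ito10] T. Ito. Polynomial-space approximation of no-signaling provers. ICALP 2010.
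- [LFKN92] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. J. ACM, 1992.
- [LJZ+22] B. Li, J. Jin, H. Zhong, J. Hopcroft, L. Wang. Why robust generalization in deep learning is difficult: perspective of expressive power. NeurIPS 2022.
- [LMV26] J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning I: agnostically learning adversarially robust classifiers. arXiv:2611.27852.
- [Nak19] P. Nakkiran. Adversarial robustness may be at odds with simplicity. arXiv, January 2019.
- [Sha92] A. Shamir. IP = PSPACE. J. ACM, 1992.
- [She92] A. Shen. IP = PSPACE: simplified proof. J. ACM, 1992.
- [Sto83] L. Stockmeyer. The complexity of approximate counting. STOC 1983.
- [SYL+19] H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. NeurIPS 2019.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

We use Shen's protocol [She92] in the following form. For a PSPACE language and input length $n$, there is a number of rounds $R=\mathrm{poly}(n)$. Let $\mathbb F$ be a field whose size $Q$ is a power of two in $[6R,12R]$. Let $\mathcal P$ be the set of $Q^4$ polynomials of degree at most three over $\mathbb F$. A transcript $(P_1,c_1,\dots,P_R,c_R)$ has $P_i\in\mathcal P$ and $c_i\in\mathbb F$, and acceptance is decidable in polynomial time. There are correct polynomials $P_i^*=P_i^*(\varphi,c_{<i})\in\mathcal P$, defined for all $\varphi$, such that:

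- If $\varphi$ is in the language, every transcript with all $P_i=P_i^*$ is accepted.
- Otherwise, every accepted transcript has a round with $P_i\ne P_i^*$ and $P_i(c_i)=P_i^*(c_i)$.

The second statement is the usual soundness argument: the first claim is false and the last is true, so some round passes from a false claim to a true one. To obtain degree three, start from a quantified CNF in which each variable occurs at most three times. This is arranged by replacing occurrences with innermost existential copies, linked to the original variable by a cycle of implications (see [BD26, §4.1]). Dummy rounds make $R$ depend only on $n$.

**The formula.** Apply the protocol to $L_o$. Fix a cyclic order on $\mathbb F$, with successor map $\mathrm{next}$. The witness $W$ contains an accepted transcript and, for each round, two tables $v_i,v_i':\mathcal P\to\mathbb F$ satisfying

$$v_i(P_i)=c_i,\qquad v_i'(P_i)=\mathrm{next}(c_i),\qquad v_i'(P)=v_i(P)\quad(P\ne P_i).$$

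The $2R$ blocks are separate copies of $(c_{<i},v_i)$ and $(c_{<i},v_i')$. These conditions can be checked in polynomial time, so adding gate variables gives a 3-CNF. Pad with unconstrained bits and blocks so that all blocks have the same length and the two sides have the same parameters.

**Property (1).** Choose the tables $v_i$ and all padding independently and uniformly. Successively set $P_i=P_i^*(\varphi,c_{<i})$ and $c_i=v_i(P_i)$. Then $c_{<i}$ is uniform and independent of $v_i$. Given $c_{<i}$, the map $v_i\mapsto v_i'$ is a bijection. Both blocks of round $i$ are therefore uniform.

**Property (2).** Let $A\subseteq\mathbb F$ have at most three elements. There is a mean-zero function $\chi_A:\mathbb F\to[-3,3]$ with

$$\chi_A(\mathrm{next}(c))-\chi_A(c)=\mathbf 1\{c\in A\}-|A|/Q.$$

Indeed, these increments sum to zero around the cycle, and their sum along any arc lies in $[-3,3]$.

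Let $A(c_{<i},P)$ be the set where $P$ agrees with $P_i^*$ if $P\ne P_i^*$, and the empty set otherwise. It has at most three elements. Put

$$\Phi_i(c_{<i},v)=\sum_{P\in\mathcal P}\chi_{A(c_{<i},P)}(v(P)).$$

This has mean zero and absolute value at most $3Q^4$. In a satisfying witness, $v_i$ and $v_i'$ differ only at $P_i$, so

$$\sum_i\big[\Phi_i(c_{<i},v_i')-\Phi_i(c_{<i},v_i)\big]\ \ge\ \sum_i\mathbf 1\{c_i\in A(c_{<i},P_i)\}-\frac{3R}Q\ \ge\ \frac12.$$

Use the tests $-\Phi_i/(3Q^4)$ and $\Phi_i/(3Q^4)$ on the two blocks of round $i$, and zero on padding blocks. Take $\gamma$ to be the smaller of the two sides' values of $1/(6Q^4)$. ∎

### A.2 Two Lemmas on the Template

Let $G_s$ be the joint law of the public part of a capsule for $s$ and of $\sigma r+\eta$, where $\eta$ is the noise on $m$ coordinates. Call the capsules *$(p,\zeta)$-hiding* if there are laws $G_\perp$ and $G_s'$ such that every $G_s$ is within total variation distance $\zeta$ of $(1-p)G_\perp+pG_s'$.

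**Lemma 2 (Hardness).** Put $\delta=1/(2n)$. In either construction, if the capsules are $(p,\zeta)$-hiding and $M(K^2p^2+2K\zeta)\le\delta$, then property (2) of Theorem 1 holds.

*Proof.* Define a random point $Z(\varphi)$ as follows. Draw $\alpha^-$ uniformly and put $\alpha^+=\alpha^-\oplus\varphi$. In every panel of side $o$, draw $b$ uniformly, put $e=\mathrm{Tab}_o(\alpha^{-o},b)$, and make capsules for independent uniform secrets. Encode message bits by $\pm1$ and weak bits by $\sigma r_i$. Set all other coordinates to zero.

Suppose $\varphi\in L_y$. We attack a sample with label $y$. Set $\alpha^{-y}=\alpha^y\oplus\varphi$. In each panel of side $y$, draw a fresh $W$ from Lemma 1(1), and set

$$b=a\oplus W,\qquad e=\mathrm{Tab}_y(\alpha^{-y},b).$$

This respects the fixed entries of $e$, because $(\alpha^y,a)\oplus(\alpha^{-y},b)=(\varphi,W)$ satisfies every clause. Move the message coordinates to the corresponding values $\pm1$, the weak coordinates to $\sigma r_i$, and the label coordinates to zero. No coordinate moves by more than $1$.

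The fields $\alpha^\pm,b,e$ now have the same joint law as in $Z(\varphi)$, and they are independent of the witnesses. Condition on these fields. The panels are then independent, and those of side $-y$ have the same law as in $Z(\varphi)$. In a panel of side $y$, each secret $s_j=b_{B_j}\oplus W_{B_j}$ is uniform, although the secrets may be dependent.

In one such panel, replace each $G_{s_j}$ by $(1-p)G_\perp+pG'_{s_j}$, in both experiments. This costs at most $2K\zeta$. Expand the product over $j$. A term with at most one factor $G'_{s_j}$ involves at most one secret, so its average is the same in both experiments. The remaining terms have total mass at most $K^2p^2$. Summing over the $M$ panels shows that the noisy attacked sample is within $\delta$ of $Z(\varphi)+\eta$.

Let $\beta_y$ be the loss of $f$ conditioned on label $y$. The error of a randomized attack is at most the supremum over attacks. Hence

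$$\Pr[f(Z(\varphi)+\eta)=1]\quad\begin{cases}\ge1-\beta_+-\delta&\text{if }\varphi\in L,\\ \le\beta_-+\delta&\text{if }\varphi\notin L.\end{cases}$$

Since $\beta_++\beta_-\le1-4\delta$, these bounds differ by at least $2\delta$. By Hoeffding's inequality and a union bound, some $O(n/\delta^2)$ fixed choices of the randomness estimate this probability to within $\delta/2$ for all $2^n$ instances. Thresholding the estimate decides $L$.

With the randomness fixed, only $\alpha^+$ and the tables depend on $\varphi$. Each of their entries depends on at most three bits. ∎

A *completion* $\mu$ of a message fills its blanks and preserves its fixed bits. It determines $\varphi=\alpha^+\oplus\alpha^-$ and the unique *false side* $o$, for which $\varphi\notin L_o$. Call $\mu$ *consistent* if every panel of side $o$ has $e=\mathrm{Tab}_o(\alpha^{-o},b)$. By Definition 2, an inconsistent completion has $o=y$.

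Suppose that, given the sample, each capsule is *marked* independently with probability $q$. Put $\theta=Mq\gamma$ and

$$S^\circ(\mu)=\sum_{\text{panels of side }o}\ \ \sum_{j:\ \text{capsule }j\text{ marked}}T_j^\varphi(a_{B_j}\oplus b_{B_j}).$$

Call a consistent completion *misleading* if either $o=y$ and $S^\circ\le3\theta/4$, or $o=-y$ and $S^\circ\ge\theta/4$.

**Lemma 3 (Detection).** There is an absolute constant $C$ such that, if $Mq\ge CnK/\gamma^2$, then

$$\mathop{\mathbb E}_{\text{sample}}\ \max_\mu\ \Pr_{\text{marks}}[\mu\text{ is misleading}]\le2^{1-4n}.$$

*Proof.* We use Bernstein's inequality. A sum of independent variables bounded by $B$ in absolute value, with total variance at most $V$, deviates from its mean by at least $u$ with probability at most $2\exp(-u^2/(2V+2Bu))$. For $B=1$, $V=MKq$ and $u=\theta/4$, this is at most

$$2\exp\big(-Mq\gamma^2/(48K)\big)\le2^{-5n}.$$

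Fix a sample and a consistent completion with $o=y$. In every panel of side $y$, the fixed table entries say that $(\varphi,a\oplus b)$ satisfies $\Psi_y$. Lemma 1(2) gives $\mathbb E_{\text{marks}}S^\circ\ge\theta$. So this completion is misleading with probability at most $2^{-5n}$.

If $o=-y$, the relevant fields $b$ are fixed, and $S^\circ$ depends on the completion only through $\varphi$. Fix $y$ and $\varphi$. Over the sample and the marks, the strings $a_{B_j}\oplus b_{B_j}$ are independent and uniform, so the summands are independent and have mean zero. Thus $\Pr[S^\circ\ge\theta/4]\le2^{-5n}$. Bounding the maximum over $\varphi$ by the sum gives $2^{-4n}$. Adding the two cases proves the lemma. ∎

Both robust classifiers below use the same **decision rule**. Read the message and determine its false side $o$. Compute a statistic $S$, specified below. Output $o$ if the message is inconsistent or $S\ge\theta/2$, and output $-o$ otherwise.

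In both proofs, $\kappa=4n$ and $\delta=1/(2n)$.

### A.3 Proof of Theorem 1

**Parameters.** Put $M=\lceil CnK/(q\gamma^2)\rceil$. Since $MK^2q^2=O(nK^3q/\gamma^2)$, we can choose $q=1/\mathrm{poly}(n)\le1/2$ with $MK^2q^2\le\delta/2$. Put $g=\ell+3\kappa+1$. We choose $m=\mathrm{poly}(n)$ in the proof of property (2).

For a capsule, let $Y=r+\eta/\sigma$. Let $\pi(\cdot\mid Y)$ be the posterior of $r$ given $Y$ alone, and define

$$I=-\log_2\pi(r\mid Y)=\sum_{i=1}^m\log_2\big(1+e^{-(2r_i-1)(Y_i-1/2)}\big).$$

Given any $r$, the variables $(2r_i-1)(Y_i-1/2)$ are independent $N(1/2,1)$. So $I$ has a continuous law that does not depend on the sample. Choose $t$ with $\Pr[I\le t]=q$, and put $k=\lceil t\rceil+\kappa$. Markov's inequality gives $t=O(m)$.

There are $J=2MKm$ weak coordinates. The dimension before padding is at most $\sigma^2\mathrm{poly}(n)$, where the polynomial does not depend on $\sigma$. Since $1/c>2$, we can take $\sigma$ to be a power of $n$ large enough that $\sigma\ge2\sqrt J$ and this dimension is at most $\sigma^{1/c}$. Pad to $d=\lceil\sigma^{1/c}\rceil$.

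**Property (1).** Take the sign of the sum of the label coordinates. It is always correct on clean data. Under noise it errs with probability at most $e^{-\rho/(2\sigma^2)}\le2^{-n}$.

**Property (2).** Split $G_s$ according to the events $I\le t$, $t<I\le t+g$ and $I>t+g$. The first has probability $q$. The second has probability $O(g/\sqrt m)$ by the Berry–Esseen theorem, because the summands of $I$ have a fixed nondegenerate law with finite third moment.

For the third event we use the leftover hash lemma [HILL99]. If a measure of mass at most one has all atoms at most $2^{-h}$, then a uniform linear hash to $k'$ bits is within $2^{(k'-h)/2}$ of the uniform measure of the same mass, jointly with the hash matrix.

Given $Y$, the posterior restricted to the third event has atoms at most $2^{-t-g}$. Also $k+\ell\le t+g-2\kappa$. So on this event $(Hr,H'r\oplus s)$ can be replaced by an independent uniform string at cost $2^{-\kappa}$. The resulting measure does not depend on $s$.

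The capsules are therefore $(q,\zeta)$-hiding with $\zeta=O(g/\sqrt m)+2^{-\kappa}$. Choose $m=\mathrm{poly}(n)$ so that $2MK\zeta\le\delta/2$, and apply Lemma 2.

**Property (3).** Read each message bit from the sign of the average of its $\rho$ coordinates. After an attack of radius $1.9$, a fixed bit retains margin $0.1$. It is misread with probability at most $e^{-\rho/(200\sigma^2)}=e^{-2n}$. So, except with probability $\mathrm{poly}(n)e^{-2n}$, the message read is a completion. Given the sample and the attack, it is independent of the noise on the weak coordinates.

For each capsule, let $Y$ be its observed weak coordinates divided by $\sigma$. Form the list $\{r':\pi(r'\mid Y)\ge2^{-t}\}$, which has at most $2^t$ elements. If exactly one element has $Hr'=Hr$, *open* the capsule to

$$\hat s=(H'r\oplus s)\oplus H'r'.$$

Let $S$ be the sum of $T_j^\varphi(\hat s\oplus b_{B_j})$ over the opened capsules of side $o$, and apply the decision rule.

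First suppose the weak coordinates are not attacked. Let $\mathrm{err}$ be the error probability given the sample, maximized over completions. Mark a capsule when $I\le t$, that is, when its list contains $r$.

The lists are independent of the matrices. So the probability that some list contains an $r'\ne r$ with $Hr'=Hr$ is at most $2MK2^{-\kappa}$. Outside this event, exactly the marked capsules open, each to its true secret, and $S=S^\circ$ for every completion. The rule can then err only on a misleading completion. Lemma 3 gives

$$\mathbb E[\mathrm{err}]\le2MK2^{-\kappa}+2^{1-4n}\le2^{-3n}.$$

Now allow an attack on the weak coordinates. It is a shift of Euclidean length at most $1.9\sqrt J\le\sigma$, so its Gaussian likelihood ratio has second moment at most $e$. By Cauchy–Schwarz, it raises the probability $\beta$ of any event to at most $2\sqrt\beta$. Hence

$$\mathrm{Loss}_{1.9,\nu}(f^*)\le\mathrm{poly}(n)e^{-2n}+2\,\mathbb E\sqrt{\mathrm{err}}\le\mathrm{poly}(n)e^{-2n}+2\cdot2^{-3n/2}\le2^{-n}.\qquad∎$$

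### A.4 Proof of Theorem 2

**Property (1).** The sign of the label coordinate is correct on clean data, and almost surely correct under noise.

**Erasures.** Call a weak coordinate *erased* if its observed value lies in $(0,\sigma)$ modulo $2\sigma$. The noise is uniform on an interval of length $2\sigma$. Thus, *for every sample and every attack*, coordinates are erased independently with probability $1/2$. Let $E\subseteq[m]$ be the erased set of a capsule.

**Parameters.** Put $g=\ell+2\kappa$ and $m=g^4$. For an inverse polynomial $q_0\le1/2$, chosen below, let $t$ be the largest integer with

$$q:=\Pr[|E|\le t]\le q_0.$$

Put $k=t+\kappa$ and $M=\lceil CnKm/(q\gamma^2)\rceil$.

Hoeffding's inequality gives $\Pr[|E|\le m/2-g^3/8]\le e^{-g^2/32}\le q_0$. Hence $t+1>m/2-g^3/8$. For $i\ge t$,

$$\frac{\Pr[|E|=i+1]}{\Pr[|E|=i]}=\frac{m-i}{i+1}\le1+\frac1g.$$

So $\Pr[|E|=i]\le3q$ for $t\le i\le t+g$. It follows that

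$$q\ge q_0/4,\qquad\Pr[|E|\le t+g]\le4gq.$$

In particular, all parameters are polynomially bounded and computable in polynomial time.

**Property (2).** Given $\sigma r+\eta$, the bits of $r$ outside $E$ are determined and those in $E$ are uniform. Stack $H$ on $H'$ and keep the columns in $E$. If this matrix has full row rank, then $(Hr,H'r\oplus s)$ is conditionally uniform, whatever $s$ is.

When $|E|>t+g=k+\ell+\kappa$, full row rank fails with probability at most $2^{-\kappa}$. The capsules are thus $(p,0)$-hiding with $p\le4gq+2^{-\kappa}\le5gq$. Therefore

$$MK^2p^2=O(nK^3mg^2q_0/\gamma^2).$$

None of $K,m,g,\gamma$ depends on $q_0$. Choose $q_0$ to make this quantity at most $\delta$, and apply Lemma 2.

**The robust classifier.** Read message bits by their signs. Since $\sigma\le1$, every fixed bit is almost surely read correctly after any attack of radius $1$. Given the sample and the attack, the message read is independent of the noise on the weak coordinates.

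Read an unerased weak coordinate as $\hat r_i=1$ if it is positive, and as $\hat r_i=0$ otherwise. If $y=+1$, the attacked coordinate is at least $\sigma r_i$. So $r_i=1$ forces a positive observation, and $\hat r_i\ge r_i$ almost surely. If $y=-1$, the attacked coordinate is at most $\sigma r_i$. So $r_i=0$ forces an observation below $\sigma$, which is erased if positive, and $\hat r_i\le r_i$ almost surely. In both cases,

$$y(\hat r_i-r_i)\ge0\qquad(i\notin E).\tag{$\star$}$$

Mark a capsule when $|E|\le t$. For a marked capsule, look for a unique $r'$ that agrees with $\hat r$ outside $E$ and has $Hr'=Hr$. If there is one, put $\hat s=(H'r\oplus s)\oplus H'r'$. Otherwise put $\hat s=0$. Apply the decision rule with

$$S=\sum_{\text{marked capsules of side }o}\Big[T_j^\varphi(\hat s\oplus b_{B_j})+o\sum_{i\notin E}(2\hat r_i-1)\Big].$$

For each side $o$, also define

$$U_o=o\sum_{\text{marked capsules of side }o}\ \sum_{i\notin E}(2r_i-1).$$

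We exclude two bad events. Each depends only on the sample and the erasures, so its probability given the sample is the same for every attack.

- Some marked capsule has linearly dependent columns of $H$ in $E$. This has probability at most $2MK2^{-\kappa}$.
- For some side, $|U_o|\ge\theta/4$. Each $U_o$ is a sum of $MK$ independent mean-zero terms, bounded by $m$ and with variance at most $qm$ each. By Bernstein's inequality, this has probability at most $4\exp(-Mq\gamma^2/(48Km))\le2^{1-5n}$.

Outside these events, compare $S$ with $S^\circ+U_o$ capsule by capsule. If $\hat r=r$ outside $E$, the secret is recovered and the contributions are equal. Otherwise the test $T_j^\varphi$ changes by at most $2$. By $(\star)$, the second term changes by at least $2$, upward if $o=y$ and downward if $o=-y$. Consequently

$$S>S^\circ-\theta/4\quad\text{if }o=y,\qquad S<S^\circ+\theta/4\quad\text{if }o=-y.$$

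The rule can therefore err only on a misleading completion. By Lemma 3, its loss is at most $2MK2^{-\kappa}+2^{1-5n}+2^{1-4n}\le2^{-n}$. ∎

### A.5 Proof of Theorem 3

We obtain loss $\mathrm{OPT}+5\delta$ for $\delta\le1/2$ a power of two. Rescaling $\delta$ gives the theorem.

**A finite game.** Partition $\mathbb R^d$ into cubes of dyadic side $h\le\delta\sigma/(4d)$. Let $\mathcal A$ be the set of grid points in $[-\varepsilon,\varepsilon]^d$.

Both one-dimensional noise densities have total variation, as functions, at most $1/\sigma$. So rounding a perturbation to $\mathcal A$ changes the law of the noisy input by at most $dh/\sigma$. The same bound holds for replacing its density by its average on each cube. Discard the Gaussian tails, round the cube probabilities down to $\mathrm{poly}(s/\delta)$ bits, and place the remaining mass on a fixed cube.

We obtain a set of $2^{\mathrm{poly}(s/\delta)}$ cubes and probability vectors $\pi(\cdot\mid x,\Delta)$ on it, for $\Delta\in\mathcal A$, computable in polynomial space. For every $x$ in the support and every allowed perturbation, the noisy input is within $\delta$ of the following: round the perturbation to $\Delta\in\mathcal A$, draw a cube from $\pi(\cdot\mid x,\Delta)$, and draw a uniform point in it.

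Averaging a classifier over each cube gives a randomized labeling of the cubes. Hence, against any randomized attack in this finite game, the best labeling of the cubes has error at most $\mathrm{OPT}+\delta$.

**Multiplicative weights.** Let $\omega$ be the sampler's seed, with output $(x_\omega,y_\omega)$. We define labelings $f_1,\dots,f_T$ of the cubes. Let $\lambda_t(\omega,\Delta)$ be the probability that $f_t$ mislabels a cube drawn from $\pi(\cdot\mid x_\omega,\Delta)$. For each seed, put

$$p_t(\Delta\mid\omega)\ \propto\ \prod_{u<t}\big(1+\delta\lambda_u(\omega,\Delta)\big).$$

Let $\tilde p_t$ be $p_t$ rounded down to a common dyadic precision of at most $\delta/|\mathcal A|$. Define

$$f_t(z)=\operatorname{sign}\sum_{\omega,\Delta}y_\omega\,\tilde p_t(\Delta\mid\omega)\,\pi(z\mid x_\omega,\Delta),$$

breaking ties toward $+1$. This labeling minimizes the error against $\tilde p_t$. Rounding removed mass at most $\delta$, so its error against $p_t$ is at most $\mathrm{OPT}+2\delta$.

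Take $T$ to be the least power of two with $T\ge\max(1,\delta^{-2}\ln|\mathcal A|)$. The multiplicative weights bound [AHK12] gives, for every seed,

$$\max_{\Delta\in\mathcal A}\frac1T\sum_t\lambda_t(\omega,\Delta)\le\frac1T\sum_t\sum_\Delta p_t(\Delta\mid\omega)\lambda_t(\omega,\Delta)+2\delta.$$

Averaging over seeds, the uniform mixture of the $f_t$ has loss at most $\mathrm{OPT}+4\delta$ in the finite game.

To make the classifier deterministic, cut each cube into $T$ equal slabs and use $f_t$ on the $t$-th slab. A uniform point in a cube selects a uniform $t$. The combined loss of this classifier is therefore at most $\mathrm{OPT}+5\delta$.

**Space.** The cube and slab are determined by polynomially many input digits. A value of $f_t$ is obtained from values of $f_1,\dots,f_{t-1}$ by sums and products whose counters and intermediate values have $\mathrm{poly}(s/\delta)$ bits. Recompute the earlier values whenever they are needed. The recursion has depth $T=\mathrm{poly}(s/\delta)$, so the total space is polynomial. ∎

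### A.6 Proofs of the Corollaries

*Proof of Corollary 4.* Under (1), the algorithm of Theorem 3 has polynomial-size circuits. Fixing the task description in these circuits gives (2). Clearly (2) implies (3). Finally, apply (3) to the tasks of Theorem 1 or Theorem 2 for an arbitrary $L\in\mathsf{PSPACE}$. Property (2) of those theorems puts $L$ in $\mathsf{P/poly}$, which gives (1). ∎

*Proof of Corollary 5.* The finite-game loss of the mixture in A.5 is computable in polynomial space, and it lies in $[\mathrm{OPT}-\delta,\mathrm{OPT}+4\delta]$. This proves membership.

For hardness, take an instance $\varphi$ of a PSPACE-complete language $L$. Use Construction 2 with only the panels of side $+$, and fix $\alpha^+=\varphi$ and $\alpha^-=0$ for both labels.

If $\varphi\notin L$, the false side is $+$, and the analysis in A.4 gives $\mathrm{OPT}\le2^{-n}$.

If $\varphi\in L$, define $Z$ as in Lemma 2 with the same changes. The negative class can be moved exactly to the law of $Z$. The attack in Lemma 2 moves the positive class so that, after noise, it is within $1/(2n)$ of $Z+\eta$. Every classifier therefore has loss at least $\frac12-\frac1{4n}$. ∎
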